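\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\bR{\mathbf{R}}
\def\bE{\mathbf{E}}
\def\R{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\G{\mathcal{G}}
\def\U{\mathcal{U}}
\def\N{\mathcal{N}}
\def\F{\mathcal{F}}
\def\Prob{\mathrm{Prob}}
\def\Tr{\mathrm{Tr}}
\def\e{\mathrm{e}}
\def\half{\tfrac12}
\def\qed{\hfill$\Box$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Calibration of Affine Detectors via Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski describe hypotheses by parametric bounds on moment-generating
functions. A distribution is \emph{simple} if one value of the parameter serves all directions,
and \emph{regular} if the value may depend on the direction. The risk bound for one affine
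detector does not see this difference. We ask whether tests composed of many affine detectors
do. Specifically, can a convex acceptance region be calibrated on the Gaussian members of a
sub-Gaussian family? For simple families, Talagrand's comparison theorem shows that this costs a
dilation of the region by an absolute constant.

For regular families on $\bR^d$ we find the exact worst-case order of the dilation. It is
$\ln\ln d$ when only the dependence between coordinates is unknown, $\ln d/\ln\ln d$ when only
the mean is unknown, $d^{1/4}$ when only the matrix parameter is unknown, and $d^{1/2}$ in
general. For an unknown mean we also find the trade-off between the two available safety
margins, and it is a staircase. If the set $U$ of means is enlarged to $U+a(U-U)$ with
non-integer $a>0$, the noise must be amplified by a factor of exact order
$d^{1/(2\lceil a\rceil)}$. As an application, we split a regular vector into a bounded part and a
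part dominated by a Gaussian vector in the convex order, with optimal dependence on $d$.
\end{abstract}

\section{Introduction}
The theory of affine detectors in \cite{JN}, which grew out of \cite{GJN}, rests on two
definitions differing only in the order of quantifiers. In the sub-Gaussian case they read:
\begin{quote}
Let $U\subset\bR^d$ be a convex compact set of means, let $\U$ be a convex compact set of positive
semidefinite matrices, and consider the inequality
\begin{equation}\label{mgf}
\ln\bE\,\e^{\ip h\omega}\le\ip h\theta+\half h^\top\Theta h .
\end{equation}
The distribution of $\omega$ is \emph{simple} if some pair $(\theta,\Theta)\in U\times\U$ satisfies
(\ref{mgf}) for all $h$. It is \emph{regular} if for every $h$ some pair satisfies (\ref{mgf}).
\end{quote}
Both families contain the Gaussian distributions $\N(\theta,\Theta)$, $(\theta,\Theta)\in U\times\U$.
Two facts are known on how well these represent the rest.
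\begin{enumerate}
\item For \emph{one} affine detector, Gaussian distributions are nearly least favorable even in the
regular family: where their worst error probability is the normal tail at $\delta\ge0$, that of any
regular distribution is at most $\e^{-\delta^2/2}$ \cite[Section 3.2.3]{JN}.
\item In the \emph{simple} family, Gaussian distributions are least favorable, up to an absolute
constant in scale, for the maximum of any number of affine functions. This is Talagrand's
comparison theorem \cite{Tal}, extended to all convex functions by van Handel \cite{vH} on the
basis of the work of Liu \cite{Liu}; see also \cite{ST,IE,IM}.
\end{enumerate}
The multiple testing and aggregation procedures of \cite{JN} accept a hypothesis when several
affine detectors are all positive. Their risks are bounded there by summing over the detectors.
This ignores correlations, and the bound deteriorates as detectors are added. It is therefore
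natural to ask whether the two facts can be combined: \emph{can an arbitrary convex acceptance
region be calibrated on the Gaussian members of a regular family, and at what price?}
We obtain the following answers.
\begin{itemize}
\item[A)] Let $\Theta$ be known. If the region is calibrated for means in $U+a(U-U)$, with
non-integer $a>0$, then amplifying the noise by a factor of order $d^{1/(2\lceil a\rceil)}$ is
sufficient and, in the worst case, necessary.
\item[B)] For known $\Theta$, a regular vector is the sum of a vector taking values in $U+a(U-U)$
and a zero mean sub-Gaussian noise. For non-integer $a>1$, the optimal amplification of this noise
has order $d^{1/(2\lfloor a\rfloor)}$. For $a<1$, no bound depending only on $a$ and $d$ exists.
\item[C)] If we simply dilate the region, the worst-case factor has order $\ln\ln d$,
$\ln d/\ln\ln d$, $d^{1/4}$ or $d^{1/2}$, according to which parameters are unknown.
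\end{itemize}
Thus the order of quantifiers does matter. It costs little when only the mean, or only the
dependence, is uncertain, and a power of the dimension in general.

The comparison theorems cited above treat a single mean and a single Euclidean metric; result B)
reduces to the theorem of \cite{vH} when $U$ is a point. Dimensional obstructions to convex
comparison under Bernstein-type moment bounds were found in \cite{KC}. We know of no earlier
comparison theorem for regular families. Our upper bounds use two existing ideas: chaining with
mutual information \cite{RZ,AAV,Liu}, and the bound of Zadik \cite{Zad} (see also \cite{PZ}) on the
area under the minimum mean square error curve. That area is applied to a single sub-Gaussian
distribution in \cite{IE,IM}. The new difficulty is that the bound for a regular distribution
charges for the set $U$ at every link of the chain, and these charges do not decrease along it. We
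show how few links suffice and that none of the charges can be avoided.

Section \ref{sec:setup} fixes the notation. Sections \ref{sec:mean}, \ref{sec:dec} and
\ref{sec:beyond} present A), B) and C), respectively. The proofs are in the appendix.

\section{Setup}\label{sec:setup}
We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector in $\bR^d$, and
$\phi_U(h)=\max_{\theta\in U}\ip h\theta$. The letters $c,C$ denote positive absolute constants,
which may change from line to line. The level $\alpha$ of a test always belongs to $(0,1/8]$.

\subsection{Regular, simple and Gaussian families}
Let $U$ be nonempty and let $\U$ contain a positive definite matrix. Then
$\|h\|=\max_{\Theta\in\U}(h^\top\Theta h)^{1/2}$ is a norm, and the regular family
$\R=\R[U,\|\cdot\|]$ consists of the distributions satisfying
\begin{equation}\label{reg}
\ln\bE\,\e^{\ip h\omega}\le\phi_U(h)+\half\|h\|^2\quad\forall h\in\bR^d .
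\end{equation}
Since $\R$ depends on $\U$ only through the norm, we take $\U$ as large as possible:
\[
\U=\{\Theta\succeq0:\ h^\top\Theta h\le\|h\|^2\ \forall h\}.
\]
Every norm arises in this way, because this set contains $vv^\top$ for all $v$ in the dual unit
ball. Letting $h$ tend to $0$ and to infinity along rays in (\ref{reg}), we see that the Gaussian
members of $\R$, degenerate ones included, form the set
\[
\G=\{\N(\theta,\Theta):\ \theta\in U,\ \Theta\in\U\}.
\]
With $\cS$ denoting the simple family, we have $\G\subset\cS\subset\R$.

\subsection{Basic examples}
\paragraph{Unknown mean.} If the matrix parameter is known, a change of coordinates gives
$\R[U,|\cdot|]$. Here, for unit $h$, the moment-generating function of $\ip h\omega$ is bounded as
if $\ip h\omega$ were the sum of a bias not exceeding $\phi_U(h)$ and a standard Gaussian noise.

\paragraph{Unknown dependence.} By H\"older's inequality, that is, by the semi-direct summation
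rule of \cite[Section 2.3.3]{JN}, the family $\R[\{0\},\|\cdot\|_1]$ consists of all distributions
whose coordinates are sub-Gaussian with parameters $(0,1)$. Its Gaussian members are the zero mean
Gaussian distributions with all coordinate variances at most $1$.

\paragraph{Repeated observations.} Suppose that the distribution of each of
$\omega_1,\dots,\omega_K$, given the past, belongs to $\R[U,\|\cdot\|]$. By successive conditioning,
the distribution of their average belongs to $\R[U,K^{-1/2}\|\cdot\|]$. All the upper bounds below
therefore apply to sample means, uniformly in $K$.

\section{Calibration under an unknown mean}\label{sec:mean}
\subsection{Situation}
A test which accepts when all detectors from some collection of affine functions are nonnegative
has a closed convex acceptance region $X$, and every closed convex set arises in this way. We want
to certify its level on $\R[U,|\cdot|]$ by examining Gaussian distributions only. Two safety margins
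are available. We can amplify the noise, and we can replace $U$ with
\[
U_a=U+a(U-U),\qquad a\ge0 .
\]
For $U=-U$ we have $U_a=(2a+1)U$. Call a pair $(a,\sigma)$, $\sigma>0$, \emph{safe} (in dimension
$d$, at level $\alpha$) if for every nonempty convex compact $U\subset\bR^d$ and every closed convex
$X\subset\bR^d$,
\begin{equation}\label{safe}
\sup_{\theta\in U_a}\Prob\{\theta+\sigma G\notin X\}\le\alpha
\quad\Longrightarrow\quad
\sup_{P\in\R[U,|\cdot|]}P\{\omega\notin X\}\le\alpha .
\end{equation}

\subsection{Main result}
\begin{proposition}\label{p:stair}
{\rm(i)} Let $m$ be a positive integer such that $\gamma:=a+1-m>0$. The pair $(a,\sigma)$ is safe at
every level $\alpha\le1/8$ whenever
\[
\sigma\ge C\,\frac{a+1}{\gamma}\,\bigl[d\ln(2+1/\gamma)\bigr]^{\frac1{2m}} .
\]
{\rm(ii)} For every $a\ge0$ there are $c(a)>0$ and $d(a)$ with the following property. If
$d\ge d(a)$ and
\[
\sigma<c(a)\,\alpha\,d^{\frac{1}{2\lfloor a\rfloor+2}},
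\]
then there are $U=-U$ and $X$ satisfying the premise of {\rm(\ref{safe})} such that $P(X)=0$ for some
$P\in\R[U,|\cdot|]$.

Consequently, for fixed $\alpha$ and fixed non-integer $a>0$, the infimum of safe $\sigma$ has order
$d^{1/(2\lceil a\rceil)}$.
\end{proposition}

\paragraph{Illustration: symmetric sets.} Let $U=-U$, and calibrate for means in $AU$. The required
amplification of the noise has order $d^{1/2}$ for $1<A<3$, order $d^{1/4}$ for $3<A<5$, order
$d^{1/6}$ for $5<A<7$, and so on. Raising $A$ from $1.1$ to $2.9$ gains only a constant factor, while
raising it from $2.9$ to $3.1$ halves the exponent. At the jumps themselves the proposition places the
answer between the two adjacent orders; we do not determine it there.

The steps have a simple origin. In the proof, the most violated detector is approximated in $m$
stages, which carry geometrically growing amounts of information, up to about $d$. The noise is
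amplified by the square root of the ratio of this progression, that is, by $d^{1/(2m)}$. Each stage
after the first costs one copy of $U-U$, and the number of stages is an integer.

\section{Application: inverting semi-direct summation}\label{sec:dec}
Let $u$ be a random vector with values in $U$, and let $\xi$ be sub-Gaussian with parameters $(0,I)$.
Whatever the dependence between them, the distribution of $u+\xi$ belongs to $\R[U,|\cdot|]$. This is
a limiting case of semi-direct summation, and it is the evident source of regular distributions. The
next result says to what extent it is the only one.

\begin{proposition}\label{p:dec}
{\rm(i)} Let $P\in\R[U,|\cdot|]$, let $m$ be a positive integer and let $\delta\in(0,1]$. There are
random vectors $u\in U_{m+\delta}$ and $\xi$ such that $u+\xi\sim P$ and
\[
\bE f(\xi)\le\bE f(\sigma G)\ \text{ for all convex } f:\bR^d\to\bR,
\qquad \sigma=C\bigl[d\ln(27/\delta)\bigr]^{\frac1{2m}} .
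\]
In particular, $\xi$ is sub-Gaussian with parameters $(0,\sigma^2I)$.

{\rm(ii)} For every $a\ge0$ there are $c(a)>0$ and $d(a)$ with the following property. Let
$d\ge d(a)$, and let $\sigma<\infty$ be such that for every convex compact $U=-U$, every
$P\in\R[U,|\cdot|]$ is the distribution of a sum $u+\xi$ with $u\in U_a$, $\bE\xi=0$ and
$\bE\xi\xi^\top\preceq\sigma^2I$. Then
\[
a\ge1\quad\text{and}\quad\sigma\ge c(a)\,d^{\frac1{2\lfloor a\rfloor}} .
\]
\end{proposition}
For symmetric $U$, a decomposition with $u\in AU$ and with a noise level independent of $U$ thus exists
for every $A>3$, and in large dimension it can fail for every $A<3$. Compared with Proposition
\ref{p:stair}, the staircase is shifted by one step, which is spent on centering the noise. Taking $m$
of order $\ln d$ makes $\sigma$ an absolute constant. When $U$ is a point, $U_a=U$ for all $a$, and we
recover the comparison theorem of \cite{vH}.

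\section{Beyond a known matrix parameter}\label{sec:beyond}
Now let the norm be arbitrary, and let $U=-U$. Call a closed convex set $X$ \emph{calibrated} if
$P\{\omega\notin X\}\le\alpha$ for all $P\in\G$. Since $\G$ contains point masses, such a set contains
$U$. We look for a factor $\lambda$ such that $\lambda X$ has level $\alpha$ on the entire family.

For $\cS$, and hence for mixtures of simple distributions, an absolute constant suffices. Indeed, a
simple vector is $\theta+\xi$, where $\theta\in X$ and $\xi$ is sub-Gaussian with parameters
$(0,\Theta)$, $\Theta\in\U$. Proposition \ref{p:stair}(i), applied on the range of $\Theta$ with a
one-point set of means, $m=\lceil\ln(\e d)\rceil$ and $a=2m$, gives $\Prob\{\xi\notin CX\}\le\alpha$.
The factors below therefore measure the effect of exchanging the quantifiers.

\begin{proposition}\label{p:table}
Consider the following four classes of families $\R[U,\|\cdot\|]$ on $\bR^d$, with $U=-U$:
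\begin{center}\rm
\begin{tabular}{|c|l|c|c|c|}\hline
&unknown&$U$&norm&$r(d)$\\ \hline
(a)&dependence&$\{0\}$&$\|\cdot\|_1$&$\ln\ln d$\\
(b)&mean&arbitrary&$|\cdot|$&$\ln d/\ln\ln d$\\
(c)&matrix&$\{0\}$&arbitrary&$d^{1/4}$\\
(d)&mean and matrix&arbitrary&arbitrary&$d^{1/2}$\\ \hline
\end{tabular}
\end{center}
For $d\ge C$ and $\alpha\le1/8$, the following holds in each class.

{\rm(i)} For every family $\R$ of the class, every calibrated $X$ and every $P\in\R$,
\[
P\{\omega\notin C\,r(d)\,X\}\le\alpha .
\]

{\rm(ii)} There are a family $\R$ of the class, a calibrated $X$ and $P\in\R$ such that
\[
P\{\omega\notin c\,\alpha\,r(d)\,X\}=1 .
\]
\end{proposition}

\paragraph{Illustration: sensors with unknown dependence.} Suppose that each of $d$ sensors has a
sub-Gaussian error with parameters $(0,1)$, and nothing is known about the joint distribution. By case
(a), a convex confidence region valid for all zero mean jointly Gaussian errors with variances at most
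$1$ becomes valid for all errors of our type after dilation by $C\ln\ln d$, however many facets it has.
No bounded dilation achieves this. The example for case (d) uses a multiple of the same norm
$\|\cdot\|_1$. So unknown dependence and an unknown mean, which cost at most a logarithm separately, can
cost $d^{1/2}$ together.

\appendix
\section{Proofs}
\subsection{Preliminaries}
Put $\psi(h)=\phi_U(h)+\phi_U(-h)$. This is a seminorm, and $\phi_{U_a}=\phi_U+a\psi$. A regular vector
conditioned on an event of probability at least $\e^{-L}$, $L\ge0$, satisfies
\begin{equation}\label{RL}
\ln\bE\,\e^{\ip h\omega}\le L+\phi_U(h)+\half\|h\|^2\quad\forall h .
\end{equation}
By Chernoff's bound, (\ref{RL}) implies
\begin{equation}\label{cher}
\Prob\{\ip h\omega>\phi_U(h)+w\|h\|\}\le\e^{L-w^2/2}\quad\forall h,\ \forall w\ge0 .
\end{equation}

\begin{lemma}\label{l:link}
Let $\omega$ satisfy {\rm(\ref{RL})}.

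{\rm(i)} If $h$ is a bounded random vector whose mutual information with $\omega$ is at most $p$, then
\[
\bE\ip h\omega\le\bE\phi_U(h)+\sqrt{2(p+L)\,\bE\|h\|^2}.
\]

{\rm(ii)} Let $\epsilon\in(0,1]$ and $D=d\ln(9/\epsilon)$. There is a function $W\ge0$ of $\omega$ such
that $\bE W^2\le2(L+D+1)$ and
\[
\ip h\omega\le\phi_U(h)+\epsilon\psi(h)+2W\|h\|\quad\forall h .
\]
\end{lemma}
{\bf Proof.} (i) For $s>0$ let $F=s\ip h\omega-s\phi_U(h)-s^2\|h\|^2/2$. Under the product of the
distributions of $h$ and $\omega$, the mean of $\e^F$ is at most $\e^L$. The Donsker--Varadhan
inequality gives $\bE F\le p+L$, and it remains to optimize in $s$.

(ii) After a common translation of $\omega$ and $U$ we have $0\in U$, so that $0\le\phi_U\le\psi$. Let $W$
be the least nonnegative number with the stated property. Fix $w>0$. The unit sphere of the norm
$N_w=\psi+w\|\cdot\|$ has an $(\epsilon/3)$-net of cardinality at most $\e^D$. By (\ref{cher}), outside an
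event of probability at most $\e^{L+D-w^2/2}$ the function
\[
F(h)=\ip h\omega-\phi_U(h)-w\|h\|
\]
is nonpositive on the net. In that case $\ip h\omega\le1$ on the net, whence
$|\ip h\omega|\le\frac32N_w(h)$ for all $h$. So $F$ is $3$-Lipschitz with respect to $N_w$, and by
homogeneity $F\le\epsilon N_w$ everywhere, which implies $W\le w$. Integrating the bound
$\Prob\{W>w\}\le\min[1,\e^{L+D-w^2/2}]$ completes the proof. \qed

\medskip
Let $t$ be a random vector with a finite set $T$ of values, defined jointly with $\omega$. With $G$
independent of $t$, put
\[
\mu(s)=\bE\bigl|t-\bE[t\,|\,st+G]\bigr|^2,\qquad J(t)=\int_0^\infty\mu(s)\,ds .
\]
The function $\mu$ is nonincreasing. By the I--MMSE formula \cite{GSV}, the mutual information between
$t$ and $st+G$ is $I(s)=\int_0^sr\mu(r)\,dr$. It tends to the entropy of $t$ as $s\to\infty$.

For $p>0$ let $s(p)=\inf\{s:I(s)\ge p\}\in(0,\infty]$. Take a standard Brownian motion $B$ in $\bR^d$,
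independent of $(t,\omega)$. Let $\F_p$ be generated by $\{rt+B_r:r\le s(p)^2\}$ if $s(p)<\infty$, and by
$(t,B)$ otherwise. These $\sigma$-fields increase with $p$. The endpoint of the observed path is
sufficient for $t$, so $\F_p$ has mutual information at most $p$ with $t$, and by data processing also
with $\omega$. Set
\[
t^{(p)}=\bE[t\,|\,\F_p],\qquad\varrho(p)=\bigl(\bE|t-t^{(p)}|^2\bigr)^{1/2}.
\]
Then $\varrho(p)^2=\mu(s(p))$, with $\mu(\infty)=0$. The next lemma is a variant of
\cite[Proposition 2.3 and Lemma 2.5]{Zad}; we prove it for completeness.

\begin{lemma}\label{l:area}
{\rm(i)} For every function $\varphi$ on $T$,
\[
\half J(t)\le\bE\max_{\tau\in T}\,[\ip\tau G-\varphi(\tau)]+\bE\varphi(t).
\]
{\rm(ii)} If positive numbers $p_k$ satisfy $p_{k+1}\ge4p_k$, then $\sum_k\sqrt{p_k}\,\varrho(p_k)\le2J(t)$.
\end{lemma}
{\bf Proof.} (i) Let $F(s)=\max_{\tau\in T}[\ip\tau G-\varphi(\tau)-\frac s2|\tau-t|^2]$, and let $\hat t_s$
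be the first maximizer in a fixed ordering of $T$. Expanding the square shows that $\hat t_s$ is a
function of $st+G$. The function $F$ is piecewise linear, with $F'(s)=-\half|\hat t_s-t|^2$ almost
everywhere, and $F(s)\ge\ip tG-\varphi(t)$. Hence
\[
\bE F(0)+\bE\varphi(t)\ge\bE[F(0)-F(s)]\ge\half\int_0^s\mu(r)\,dr\quad\forall s .
\]

(ii) Terms with $s(p_k)=\infty$ vanish. For any other $k$, let $s=s(p_k)$, $s'=s(p_k/4)$ and
$J_k=\int_{s'}^s\mu$. Monotonicity of $\mu$ gives $I(s/2)\ge I(s)/4$, so $s'\le s/2$ and
$s\mu(s)\le2J_k$. Also $\frac34p_k=\int_{s'}^sr\mu(r)\,dr\le sJ_k$. Thus $p_k\mu(s)\le\frac83J_k^2$. The
intervals $[s',s]$ for different $k$ do not overlap, so $\sum_kJ_k\le J(t)$. \qed

\medskip
Our main tool is a chain with a prescribed number of links.

\begin{lemma}\label{l:chain}
Let $\omega$ satisfy {\rm(\ref{RL})} with the Euclidean norm and $L\ge1$. Let $m$ be a positive integer,
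$\epsilon\in(0,1]$ and $\Lambda=2[d\ln(9/\epsilon)]^{1/(2m)}$. For every deterministic $t_0\in\bR^d$,
\begin{align*}
\bE\ip{t-t_0}\omega\le{}&\bE\phi_U(t)+(m-1+2\epsilon)\,\bE\psi(t)+\phi_U(-t_0)+\epsilon\psi(t_0)\\
&+3\Lambda\Bigl[\sqrt L\,\max_{\tau\in T}|\tau-t_0|+2J(t)\Bigr].
\end{align*}
\end{lemma}
{\bf Proof.} Put $p_k=L\Lambda^{2k}$ for $1\le k\le m$. Then $p_k\ge L$, and $p_m\ge4LD\ge L+D+1$ with
$D$ as in Lemma \ref{l:link}. Let $t_k=t^{(p_k)}$ for $1\le k<m$ and $t_m=t$. Write
$h_k=t_k-t_{k-1}$ and $\beta_k=(\bE|h_k|^2)^{1/2}$. For $k<m$ the vector $h_k$ is $\F_{p_k}$-measurable,
and we apply Lemma \ref{l:link}(i) to it. To $h_m$ we apply Lemma \ref{l:link}(ii) and the
Cauchy--Schwarz inequality. Summing, we get
\[
\bE\ip{t-t_0}\omega\le\sum_{k=1}^m\bE\phi_U(h_k)+\epsilon\,\bE\psi(h_m)+3\sum_{k=1}^m\sqrt{p_k}\,\beta_k .
\]
We have $\phi_U(h_k)\le\phi_U(t_k)+\phi_U(-t_{k-1})$. By Jensen's inequality, the first sum is therefore at
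most $\bE\phi_U(t)+(m-1)\bE\psi(t)+\phi_U(-t_0)$. Likewise $\bE\psi(h_m)\le2\bE\psi(t)+\psi(t_0)$. Finally,
$\beta_1\le\max_\tau|\tau-t_0|$, and for $k\ge2$ we have
$\sqrt{p_k}\,\beta_k\le\Lambda\sqrt{p_{k-1}}\,\varrho(p_{k-1})$. Since $\Lambda^2\ge4$, Lemma
\ref{l:area}(ii) bounds the last sum as required. \qed

\begin{lemma}\label{l:red}
Let $X\ni0$ be closed and convex, $\lambda>0$ and $L=\ln(1/\alpha)$. Suppose that
$P\{\omega\notin\lambda X\}>\alpha$ for some $P\in\R$. Then there are a finite set $T\ni0$ and a random
vector $\omega$ satisfying {\rm(\ref{RL})} such that the function $f(x)=\max_{\tau\in T}\ip\tau x$ is at
most $1$ on $X$, and $f(\omega)>\lambda$ almost surely. Moreover, every zero mean Gaussian vector $Z$ with
$\Prob\{Z\notin X\}\le\alpha$ satisfies
\begin{equation}\label{gauss}
\max_{\tau\in T}\bE\ip\tau Z^2\le C/L,\qquad\bE f(Z)\le C .
\end{equation}
\end{lemma}
{\bf Proof.} The set $X$ is given by the inequalities $\ip\tau x\le1$, with $\tau$ running through a
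countable dense subset of its polar. For a large enough finite part $T\ni0$ of this subset,
$P\{f(\omega)>\lambda\}>\alpha$, and we condition $P$ on this event. The first bound in (\ref{gauss})
follows from $\Prob\{\ip\tau Z>1\}\le\alpha$, since the normal $(1-\alpha)$-quantile is at least $c\sqrt L$.
By the Gaussian Poincar\'e inequality, $f(Z)$ then has variance at most $C$. Its median is at most $1$,
which gives the second bound. \qed

\medskip
Whenever we use this lemma, $t=t(\omega)\in T$ denotes a maximizer, so that $f(\omega)=\ip t\omega$. Note
that $L>2$.

\subsection{Proof of Proposition \ref{p:stair}}\label{a:stair}
\paragraph{1$^0$. Upper bound.} Translate so that $0\in U$, and assume that the premise of (\ref{safe})
holds while the conclusion fails. We have $U_a\subset X$, because $\theta\notin X$ implies
$\Prob\{\theta+\sigma G\notin X\}\ge\half$ by separation. Apply Lemma \ref{l:red} with $\lambda=1$ and
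$Z=\sigma G$, and then Lemma \ref{l:area}(i) with $\varphi=0$. This gives
\[
\phi_{U_a}(t)\le1,\qquad\sqrt L\,|t|\le C/\sigma,\qquad J(t)\le C/\sigma .
\]
Take $\epsilon=\min[1,\gamma/4]$, so that $m-1+2\epsilon\le a-\gamma/2$. As $\phi_{U_a}\le(a+1)\psi$,
\[
\phi_U(t)+(m-1+2\epsilon)\psi(t)\le\phi_{U_a}(t)-\frac\gamma2\psi(t)
\le\Bigl(1-\frac{\gamma}{2(a+1)}\Bigr)\phi_{U_a}(t)\le1-\frac{\gamma}{2(a+1)} .
\]
Lemma \ref{l:chain} with $t_0=0$ now yields
\[
1<\bE\ip t\omega\le1-\frac\gamma{2(a+1)}+\frac{C\Lambda}\sigma .
\]
Since $\Lambda\le C[d\ln(2+1/\gamma)]^{1/(2m)}$, this is impossible when the constant in (i) is large enough.

\paragraph{2$^0$. An example.} Fix integers $M\ge1$, $q\ge2$, $b\ge2$, $n_1\ge1$, and put
\[
n_k=n_1b^{k-1},\qquad\eta=\frac1{qM},\qquad\nu^2=\frac8{\eta^2b},\qquad\nu_0^2=\frac4{\eta^2n_1}.
\]
We work with vectors $x=[x_0;x_1;\dots;x_M]$, where $x_0\in\bR$ and $x_k$ is a $q\times n_k$ matrix. The
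dimension is at most $1+2qn_M$. Let $\Theta$ be the diagonal matrix with entry $\nu_0^2$ in the coordinate
$x_0$ and $\nu^2$ elsewhere.

Let $V_k$ be the set of $q\times n_k$ matrices all of whose columns have the form $e_i-q^{-1}\mathbf 1$, with
$e_i$ the standard basis vectors of $\bR^q$. Take independent $v_k$, uniform on $V_k$, and set
\[
\omega=[1;2v_1;\dots;2v_M].
\]
Let $U'$ be the convex hull of the points $\pm[1;0;\dots;0]$ and $\pm[-1;0;\dots;0;2v;0;\dots;0]$, where
$v\in V_k$ occupies block $k$ and $1\le k\le M$. Define
\[
U=U'+\{x:\ x_0=0,\ |x_k|\le\eta\sqrt{n_k},\ 1\le k\le M\}.
\]
We claim that for all $h$,
\begin{equation}\label{exreg}
\ln\bE\,\e^{\ip h\omega}\le\phi_{U'}(h)+\eta\sum_{k=1}^M\sqrt{n_k}\,|h_k|+\half h^\top\Theta h
=\phi_U(h)+\half h^\top\Theta h .
\end{equation}
The left hand side equals $h_0+\sum_k\ell_k$, where $\ell_k=\ln\bE\,\e^{2\ip{h_k}{v_k}}$. We have
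\[
\ell_k\le|h_k|^2,\qquad\ell_k\le2\max_{v\in V_k}\ip{h_k}v\le2\sqrt{n_k}\,|h_k|,
\]
the first bound being Hoeffding's lemma applied to each column. Call block $k$ \emph{small} if
$|h_k|\le\eta\sqrt{n_k}$. For a small block, $\ell_k\le\eta\sqrt{n_k}|h_k|$. If all blocks are small,
(\ref{exreg}) follows from $h_0\le\phi_{U'}(h)$. Otherwise, let $j$ be the last block which is not small.
Then
\[
h_0+\ell_j\le\phi_{U'}(h)+2h_0\le\phi_{U'}(h)+\frac{\nu_0^2h_0^2}2+\frac2{\nu_0^2},
\qquad
\ell_k\le\frac{\nu^2|h_k|^2}2+\frac{2n_k}{\nu^2}\quad(k<j).
\]
Since $\sum_{k<j}n_k\le2n_j/b$, the constant terms here add up to at most
\[
\half\eta^2n_1+\half\eta^2n_j\le\eta^2n_j\le\eta\sqrt{n_j}\,|h_j| .
\]
The last quantity is a term of (\ref{exreg}) which we have not yet used, so the claim is proved. In the
coordinates where $\Theta=I$, it says that the distribution of $\omega$ belongs to $\R[U,|\cdot|]$. The example
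extends to any larger dimension by adding coordinates in which $\omega$ and $U$ vanish.

Now consider the sublinear function
\[
f(x)=x_0+\sum_{k=1}^Mf_k(x_k),\qquad f_k(x_k)=\frac1{n_k}\sum_{l=1}^{n_k}\max_{i\le q}\,(x_k)_{il}.
\]
We have $|f_k(x_k)|\le|x_k|/\sqrt{n_k}$. For $v\in V_k$, $f_k(v)=1-1/q$ and $f_k(-v)=1/q$. Hence $f\le1+2/q$
on $U'$, and
\begin{equation}\label{exf}
f(\omega)\equiv1+2M(1-1/q),\qquad f\le1+3/q\ \text{ on }U .
\end{equation}
Put $\beta=3M^2q^{3/2}b^{-1/2}$. If $\bE\xi=0$ and $\bE\xi\xi^\top\preceq\Theta$, then
$\sum_k\bE|f_k(\xi_k)|\le M\nu\sqrt q\le\beta$. Also, $\nu_0\le\beta$ when $n_1=b$. Thus for such $\xi$,
\begin{equation}\label{exnoise}
\bE f(\xi)\le\beta,\qquad\text{and}\qquad\bE|f(\xi)|\le2\beta\ \text{ if }n_1=b .
\end{equation}

\paragraph{3$^0$. Lower bound.} Take $M=\lfloor a\rfloor+1>a$, and choose $q=q(a)$ so large that
\begin{equation}\label{gap}
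\Delta:=1+2M(1-1/q)-(2a+1)(1+3/q)>0 .
\end{equation}
Let $n_1=b$, where $b$ is the largest integer with $1+2qb^M\le d$. For $d\ge d(a)$ we have $b\ge2$, and
$1/\beta$ is at least $d^{1/(2M)}$ times a positive constant depending on $a$. By (\ref{exf}),
(\ref{exnoise}) and Markov's inequality, the set
\[
X=\{x:\ f(x)\le(2a+1)(1+3/q)+2\sigma\beta/\alpha\}
\]
has $\N(\theta,\sigma^2\Theta)$-probability at least $1-\alpha$ for every $\theta\in U_a=(2a+1)U$. If
$\sigma<\alpha\Delta/(2\beta)$, it contains no value of $\omega$. \qed

\subsection{Proof of Proposition \ref{p:dec}}
Let $\omega\sim P$, $a=m+\delta$ and $\epsilon=\delta/3$, and let $\Lambda$ be as in Lemma \ref{l:chain}.

\paragraph{1$^0$.} We first show that every random vector $t$ with finitely many values satisfies
\begin{equation}\label{key}
\bE\ip t\omega\le\bE\phi_{U_a}(t)+C_1\Lambda J(t)
\end{equation}
with an absolute constant $C_1$. Letting $h\to0$ in (\ref{reg}) shows that $\bE\omega\in U$, which settles the
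case of constant $t$. Otherwise put $t_0=\bE t$ and $\rho=\bE|t-t_0|>0$. Let $j(t)$ be the least integer
$j\ge0$ with $|t-t_0|\le2^j\rho$, and let $\pi_j=\Prob\{j(t)=j\}$. By Markov's inequality, $\pi_j\le2^{1-j}$.

When $\pi_j>0$, the conditional distribution of $\omega$ given $j(t)=j$ satisfies (\ref{RL}) with
$L_j=1+\ln(1/\pi_j)$. Apply Lemma \ref{l:chain} under each of these conditionings, always with the same $t_0$,
and average over $j$. The conditional values of $J$ average to at most $J(t)$, since knowing $j(t)$ can only
reduce the mean square error. Adding $\ip{t_0}{\bE\omega}\le\phi_U(t_0)$ and using $\psi(t_0)\le\bE\psi(t)$, we
obtain
\[
\bE\ip t\omega\le\bE\phi_U(t)+(m+3\epsilon)\,\bE\psi(t)+3\Lambda\,[\,\Sigma+2J(t)\,],
\qquad\Sigma=\rho\sum_j\pi_j2^j\sqrt{L_j}.
\]

\paragraph{2$^0$.} To finish the proof of (\ref{key}) we show that $\Sigma\le CJ(t)$. Let $\zeta$ be the vector of
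length $\sqrt{1+j(t)}$ in the direction of $t-t_0$, with $\zeta=0$ if $t=t_0$. Then
$\bE\,\e^{|\zeta|^2/4}\le C$, so the centered vector $\bar\zeta=\zeta-\bE\zeta$ satisfies
$\ln\bE\,\e^{\ip h{\bar\zeta}}\le C|h|^2$. Apply Lemma \ref{l:link}(i), with $L=0$ and $U=\{0\}$, to $\bar\zeta$
in the role of $\omega$. It gives $\bE\ip{t^{(p)}}{\bar\zeta}\to0$ as $p\to0$, and
\[
\bE\ip{t^{(4p)}-t^{(p)}}{\bar\zeta}\le C\sqrt p\,\varrho(p).
\]
For large $p$ we have $t^{(p)}=t$. Summing over $p=4^k$, $k\in\mathbf Z$, and using Lemma \ref{l:area}(ii),
\begin{equation}\label{tail}
\rho\le\bE\bigl[|t-t_0|\sqrt{1+j(t)}\bigr]=\bE\ip t{\bar\zeta}\le CJ(t).
\end{equation}
If $\pi_j>4^{-j}$, then $j\ge1$, $L_j\le2(1+j)$, and $2^j\rho\le2|t-t_0|$ on the event $j(t)=j$. By (\ref{tail}),
these indices contribute at most $CJ(t)$ to $\Sigma$. The function $x\sqrt{1+\ln(1/x)}$ increases on $(0,1]$, so
the remaining indices contribute at most $\rho\sum_j2^{-j}\sqrt{2(1+j)}\le CJ(t)$.

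\paragraph{3$^0$.} Put $\sigma=2C_1\Lambda$. Let $f$ be a maximum of finitely many affine functions. Its conjugate
$f^*$ is continuous on its domain $\mathcal T$, which is a polytope. By the minimax theorem,
\[
\min_{u\in U_a}f(x-u)=\max_{\tau\in\mathcal T}\,[\ip\tau x-f^*(\tau)-\phi_{U_a}(\tau)].
\]
Restrict the maximum to a finite set $T\subset\mathcal T$, and let $t$ be a maximizer at $x=\omega$. By (\ref{key})
and Lemma \ref{l:area}(i) with $\varphi=f^*/\sigma$, the expectation of the restricted maximum is at most
\[
\half\sigma J(t)-\bE f^*(t)\le\bE f(\sigma G).
\]
Letting $T$ increase to a dense subset of $\mathcal T$, we conclude that
\begin{equation}\label{onef}
\bE\min_{u\in U_a}f(\omega-u)\le\bE f(\sigma G).
\end{equation}

The joint distributions of $(\omega,u)$ on $\bR^d\times U_a$ with first marginal $P$ form a convex, weakly compact
set. The functions $f$ under consideration also form a convex set. The quantity $\bE f(\omega-u)-\bE f(\sigma G)$
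is affine in $f$ and in the joint distribution. It is weakly continuous in the latter, because
$f(\omega-u)-f(\omega)$ is bounded and continuous. By (\ref{onef}), its minimum over the joint distributions is
nonpositive for each $f$. The minimax theorem of Ky Fan \cite{Fan}, which needs compactness and continuity only in
the minimization variable, provides one joint distribution serving all $f$. Set $\xi=\omega-u$. Every convex
function on $\bR^d$ is an increasing limit of our functions $f$, so (i) follows by monotone convergence.

\paragraph{4$^0$.} To prove (ii), take the example of section \ref{a:stair} with $M=\lfloor a\rfloor+1$, with $q$ as
in (\ref{gap}), and with $n_1=1$. Its dimension is at most $1+2qb^{M-1}$. If this does not exceed $d$, the assumed
decomposition gives $u\in(2a+1)U$ and a zero mean $\xi$ with $\bE\xi\xi^\top\preceq\sigma^2\Theta$. From
$f(u+\xi)\le f(u)+f(\xi)$, (\ref{exf}) and (\ref{exnoise}), we get
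\[
\sigma\ge\frac\Delta\beta=\frac{\Delta\sqrt b}{3M^2q^{3/2}} .
\]
If $a<1$, then $M=1$ and $b$ can be arbitrarily large, which contradicts $\sigma<\infty$. If $a\ge1$, we take $b$ of
order $d^{1/\lfloor a\rfloor}$. \qed

\subsection{Proof of Proposition \ref{p:table}(i)}
\paragraph{1$^0$. Case (b).} Let $m=\lceil\ln d/\ln\ln d\rceil$ and $a=2m$, so that $d^{1/(2m)}\le\sqrt{\ln d}\le Cm$.
For a large enough constant $C$, the number $\lambda=Cm$ is at least $2a+1$, and the pair $(a,\lambda)$ is safe by
Proposition \ref{p:stair}(i). If $X$ is calibrated, then $\lambda X$ satisfies the premise of (\ref{safe}) for this
pair, and the claim follows.

\medskip
In the other cases, suppose that $P\{\omega\notin\lambda X\}>\alpha$, and take $f$, $\omega$ and $t$ from Lemma
\ref{l:red}. Since $X$ is calibrated,
\begin{equation}\label{cal}
\phi_U(\tau)\le1\ \text{ and }\ \|\tau\|\le C/\sqrt L\quad\forall\tau\in T,\qquad
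\bE f(\Theta^{1/2}G)\le C\quad\forall\Theta\in\U .
\end{equation}
As $\lambda<\bE f(\omega)$, it suffices to show that $\bE f(\omega)\le Cr(d)$.

\paragraph{2$^0$. Case (d).} Lemma \ref{l:link}(ii) with $\epsilon=1$ gives $f(\omega)\le3+CW/\sqrt L$, where
$\bE W\le C\sqrt{L+d}$. Hence $\bE f(\omega)\le C\sqrt d$.

\paragraph{3$^0$. Case (c).} Integrating (\ref{cher}) for $\pm h$ gives
$\bE\ip h\omega^2\le2(L+2)\|h\|^2\le4L\|h\|^2$, that is, $(4L)^{-1}\bE\omega\omega^\top\in\U$. Average this matrix with a
positive definite element of $\U$, and choose coordinates in which the average is $I$. Then $\bE|\omega|^2\le8Ld$.
Moreover $I\in\U$, so $J(t)\le C$ by (\ref{cal}) and Lemma \ref{l:area}(i). By Lemma \ref{l:link}(i), the
Cauchy--Schwarz inequality and Lemma \ref{l:area}(ii),
\[
\bE f(\omega)=\bE\ip{t^{(p)}}\omega+\bE\ip{t-t^{(p)}}\omega\le C\sqrt{\frac{p+L}L}+C\sqrt{\frac{Ld}p}\quad\forall p>0 .
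\]
It remains to take $p=L\sqrt d$.

\paragraph{4$^0$. Case (a).} We first show that a random vector $\zeta\in[-1,1]^d$ with
$\Prob\{\zeta_i\ne0\}\le q\le\half$ for all $i$ satisfies
\begin{equation}\label{sparse}
\bE f(\zeta)\le C/\sqrt{\ln(1/q)} .
\end{equation}
Let $\zeta^1,\dots,\zeta^N$ be independent copies of $\zeta$, with $N=\lfloor1/q\rfloor$, and put
$\kappa_i=\Prob\{\zeta_i=0\}^{N-1}\ge1/\e$. Define $z^j_i=\zeta^j_i/(\e\kappa_i)$ if $\zeta^l_i=0$ for all $l\ne j$, and
$z_i^j=0$ otherwise. The vectors $z^j\in[-1,1]^d$ have disjoint supports, and $\bE[z^j\,|\,\zeta^j]=\zeta^j/\e$.

Fix the $z^j$, and let $g_j$ be independent $\N(0,1)$ variables. The distribution of $Z=\sum_jg_jz^j$ belongs to $\G$.
Consider the seminorm $\bar f(x)=f(x)+f(-x)\ge f(x)$. Apply Jensen's inequality to the signs of all the $g_j$ except
the one of largest magnitude. The index of the latter is uniform and independent of $\max_j|g_j|$, so (\ref{cal})
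gives
\[
C\ge\bE\bar f(Z)\ge\bE\max_j|g_j|\cdot\frac1N\sum_j\bar f(z^j).
\]
Now average over the $z^j$. Since $\bE\bar f(z^j)\ge\bE\bar f(\zeta)/\e$ and $\bE\max_j|g_j|\ge c\sqrt{\ln(1/q)}$, we
get (\ref{sparse}).

Put $r_k=3\cdot2^k\sqrt L$ and $q_k=\e^{-r_k^2/4}$ for $k\ge0$. By (\ref{cher}), $\Prob\{|\omega_i|>r_k\}\le q_k$. Write
$\omega=\omega'+\sum_{k\ge0}2r_k\zeta^{(k)}$, where $\omega'$ collects the entries of magnitude at most $r_0$, and
$2r_k\zeta^{(k)}$ collects those of magnitude in $(r_k,2r_k]$. By (\ref{cal}), $f(x)\le C\|x\|_\infty/\sqrt L$. Hence
$f(\omega')\le C$ and $\bE f(\zeta^{(k)})\le Cdq_k$. Together with (\ref{sparse}), this yields
\[
\bE f(\omega)\le C+C\sum_{k\ge0}\min[1,\ d\,r_kq_k].
\]
At most $C\ln\ln d$ indices $k$ have $q_k\ge d^{-2}$. The other terms sum to at most $\sum_kr_k\sqrt{q_k}\le C$. \qed

\subsection{Proof of Proposition \ref{p:table}(ii)}
\paragraph{1$^0$. Case (b).} Take the example of section \ref{a:stair} with $q=2$ and $n_1=b=M^4$, where $M$ is the
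largest integer such that $1+4M^{4M}\le d$. Then $M\ge c\ln d/\ln\ln d$ and $\beta<9$. By (\ref{exf}) and
(\ref{exnoise}), the set $X=\{f\le5/2+18/\alpha\}$ is calibrated, while $f(\omega)\equiv M+1$.

\medskip
In each of the other cases we construct a regular vector $\omega$ and a seminorm $f$ such that
\begin{equation}\label{goal}
f(\omega)\ge c\,r(d)\ \text{ almost surely},\qquad\bE f(Z)\le C\ \text{ for all $Z$ with distribution in }\G .
\end{equation}
By Markov's inequality, $X=\{f\le C/\alpha\}$ is then the required set. We also use the following fact: a symmetric
random variable $y$ with $\bE\,\e^{y^2}\le2$ is sub-Gaussian with parameters $(0,1)$. Indeed,
$\bE y^{2l}\le l!\le(2l-1)!!$ for all $l\ge1$.

\paragraph{2$^0$. Case (d).} By Kashin's theorem \cite{Kas}, there are an absolute constant $\kappa\in(0,1)$ and a
subspace $E\subset\bR^d$ of dimension $n=\lfloor d/2\rfloor$ such that $\|h\|_1\ge\kappa\sqrt d\,|h|$ on $E$. Set
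\[
\|h\|=\frac{2\|h\|_1}{\kappa\sqrt d},\qquad U=\{\theta\in E^\perp:\ |\theta|\le4\sqrt d/\kappa\},
\]
and let $\omega$ be uniform on the sphere of radius $\sqrt n$ in $E$. Then
$\ln\bE\,\e^{\ip h\omega}\le\min[\half|h|^2,\sqrt d\,|h|]$. Write $h=h'+h''$ with $h'\in E$ and $h''\perp E$. If
$|h''|\ge\kappa|h|/4$, then $\sqrt d\,|h|\le\phi_U(h)$. Otherwise
$\|h\|_1\ge\sqrt d\,(\kappa|h'|-|h''|)\ge\half\kappa\sqrt d\,|h|$, that is, $|h|\le\|h\|$. So (\ref{reg}) holds. Let $f(x)$
be the length of the projection of $x$ onto $E$. Then $f(\omega)=\sqrt n$, while
$\bE f(Z)\le\sqrt{\Tr\,\Theta}\le2/\kappa$ for $Z\sim\N(\theta,\Theta)\in\G$.

\paragraph{3$^0$. Case (a).} Let $M$ be the largest integer such that $MN^2\le d$, where $N=2^{4^M}$. Then
$M\ge c\ln\ln d$. Let $\mathbf F$ be the field with $N$ elements. For $1\le k\le M$, fix an $\mathbf F_2$-linear map
$\varpi_k$ from $\mathbf F$ onto $\mathbf F_2^{b_k}$, where $b_k=4^k$. We use coordinates indexed by triples $(k,w,y)$ with
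$w\in\mathbf F\setminus\{0\}$ and $y\in\mathbf F_2^{b_k}$. There are at most $d$ of them, and all vectors defined below
vanish in the remaining coordinates. For $z\in\mathbf F$ put
\[
h_{kz}=\frac1{N-1}\sum_{w\ne0}e_{(k,w,\varpi_k(wz))},\qquad
f(x)=\max_{z\in\mathbf F}\Bigl|\sum_{k=1}^M2^{-k}\ip{h_{kz}}x\Bigr| .
\]
Note that $\|h_{kz}\|_1=1$ and $|h_{kz}|^2=1/(N-1)$. Let $\omega=\pm(N-1)\sum_k2^{k-1}h_{kz}$, with uniform $z$ and an
independent uniform sign. Its entry $(k,w,y)$ has magnitude $\half\sqrt{b_k}$ with probability $2^{-b_k}$, and is zero
otherwise. By the fact above, all entries are sub-Gaussian with parameters $(0,1)$, so $\omega$ is regular. Clearly
$f(\omega)\ge M/2$.

Let $Z\sim\N(0,\Theta)$ with all $\Theta_{ii}\le1$. Let $\bar h_k$ be the average of $h_{kz}$ over $z$, and let $s_{kz}\le2$
be the standard deviation of $\ip{h_{kz}-\bar h_k}Z$. For $z\ne z'$, the product $w(z-z')$ runs through all nonzero field
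elements as $w$ does. So $\ip{h_{kz}}{h_{kz'}}$ has the same nonnegative value for all such pairs. The Gram matrix of the
vectors $h_{kz}-\bar h_k$, $z\in\mathbf F$, therefore has spectral norm at most $1/(N-1)$. These vectors are supported on
$(N-1)2^{b_k}$ coordinates, whence
\[
\sum_zs_{kz}^2\le2^{b_k}.
\]
The variable $Y_z=\sum_k2^{-k}\ip{h_{kz}-\bar h_k}Z$ has standard deviation at most $s_z=\sum_k2^{-k}s_{kz}\le2$. If
$s_z>3\cdot2^{-j}$, then $s_{kz}>2^{-j}$ for some $k\le j$. The number of such $z$ is thus at most
$4^j\sum_{k\le j}2^{b_k}\le\exp\{C4^j\}$. Grouping the $z$ according to $3\cdot2^{-j}<s_z\le6\cdot2^{-j}$, we obtain
\[
\Prob\{\max_z|Y_z|>x\}\le2\sum_{j\ge1}\exp\{4^j(C-x^2/72)\}.
\]
So $\bE\max_z|Y_z|\le C$. Since also $\sum_k2^{-k}\bE|\ip{\bar h_k}Z|\le1$, we arrive at (\ref{goal}).

\paragraph{4$^0$. Case (c).} Let $p$ be the power of $2$ with $p^2\le d<4p^2$, let $N=2^p$, and let $H$ be a $p\times p$
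Hadamard matrix. With a tuple $\mathbf i=(i_1,\dots,i_p)$ of distinct indices from $\{1,\dots,N\}$ we associate the vectors
$y_l=\sum_kH_{lk}e_{i_k}\in\bR^N$, $l\le p$. They are orthogonal, $|y_l|^2=p$ and $\|y_l\|_\infty=1$. Put
$F(x)=\exp\{\min[x^2,p]/4\}$. We claim that for large $d$ there is a $d\times N$ sign matrix $V=[v_1,\dots,v_N]$ such that
\begin{align}
&\frac1N\sum_{i=1}^NF(\ip h{v_i})\le2&&\text{whenever }|h|\le1,\label{Va}\\
&\sum_{l=1}^p\|V^\top Vy_l\|_\infty^2\le Cpd^2&&\text{for every tuple }\mathbf i.\label{Vb}
\end{align}
Draw the entries of $V$ as independent uniform signs. For $|h|\le1$, the variable $\ip h{v_i}$ is sub-Gaussian with
parameters $(0,1)$, so $\bE F(\ip h{v_i})\le\sqrt2$. The Lipschitz constant of $F$ is at most $\half\sqrt p\,\e^{p/4}$. By
symmetrization and contraction \cite{LT}, the largest excess of the average in (\ref{Va}) over its mean has expectation at
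most $\sqrt p\,\e^{p/4}\sqrt{d/N}$, which tends to $0$. So (\ref{Va}) holds with probability tending to $1$.

For (\ref{Vb}) we use the Hanson--Wright inequality \cite{RV}. It states that a quadratic form in independent uniform signs,
whose matrix has Frobenius norm at most $A_1$ and spectral norm at most $A_2$, deviates from its mean by more than $x$ with
probability at most $2\exp\{-c\min[x^2/A_1^2,\,x/A_2]\}$. Let $\Gamma=V^\top V-dI$. Fix $\mathbf i$, indices
$j_1,\dots,j_p\le N$ and a unit vector $w\in\bR^p$. The matrix $Q=\sum_lw_le_{j_l}y_l^\top$ has Frobenius norm $\sqrt p$, and
\[
\sum_lw_l(\Gamma y_l)_{j_l}=\Tr(VQV^\top)-d\,\Tr\,Q
\]
is a centered quadratic form with matrix $I_d\otimes Q$. For $C_2\ge1$, it therefore exceeds $C_2d\sqrt p$ with probability at
most $2\e^{-cC_2d}$. There are at most $N^{2p}5^p\le20^d$ choices of $\mathbf i$, of the $j_l$, and of $w$ in a $\half$-net of
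the unit sphere. For a large constant $C_2$ we conclude that, with probability tending to $1$,
$\sum_l\|\Gamma y_l\|_\infty^2\le4C_2^2pd^2$ for all $\mathbf i$. This implies (\ref{Vb}), and the claim is proved.

Fix such a matrix $V$. Let $\omega=\pm v_i$, with uniform index $i$ and an independent uniform sign, and set
\[
\|h\|=2\max\bigl[\,|h|,\ p^{-1/2}\|V^\top h\|_\infty\bigr],\qquad f(x)=\frac{\sqrt p}d\,\|V^\top x\|_\infty .
\]
If $\|h\|\le1$, then (\ref{Va}) applied to $2h$ gives $\bE\,\e^{\ip h\omega^2}\le2$. So the distribution of $\omega$ belongs to
$\R[\{0\},\|\cdot\|]$. Moreover, $f(\omega)=\sqrt p\ge cd^{1/4}$.

Finally, let $Z\sim\N(0,\Theta)$ with $\Theta\in\U$, and put $s_i^2=v_i^\top\Theta v_i$. Let $\mathbf i$ list the indices of the $p$
largest $s_i$, and let $h_l=Vy_l$. Then $\sum_lh_lh_l^\top=p\sum_kv_{i_k}v_{i_k}^\top$, so that by (\ref{Vb})
\[
p\sum_{k=1}^ps_{i_k}^2=\sum_lh_l^\top\Theta h_l\le\sum_l\|h_l\|^2\le4p^2d+Cd^2\le Cd^2 .
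\]
Thus the $p$ largest variances sum to at most $Cd^2/p$, and each of the others is at most $Cd^2/p^2$. It follows that
\[
\bE\|V^\top Z\|_\infty\le\frac{Cd}{\sqrt p}+\frac{Cd}p\sqrt{2\ln(2N)}\le\frac{Cd}{\sqrt p},
\]
which completes the verification of (\ref{goal}). \qed

\begin{thebibliography}{99}
\bibitem{AAV} A.~Asadi, E.~Abbe, S.~Verd\'u. Chaining mutual information and tightening generalization bounds.
\emph{Advances in Neural Information Processing Systems} 31, 2018.
\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39:42--47, 1953.
\bibitem{GJN} A.~Goldenshluger, A.~Juditsky, A.~Nemirovski. Hypothesis testing by convex optimization.
\emph{Electron. J. Stat.} 9:1645--1712, 2015.
\bibitem{GSV} D.~Guo, S.~Shamai, S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels.
\emph{IEEE Trans. Inform. Theory} 51:1261--1282, 2005.
\bibitem{IE} \emph{Information, estimation and the sub-Gaussian comparison theorem.} arXiv:2612.31552.
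\bibitem{IM} \emph{Integrated minimum mean-square error and entropic optimal transport.} arXiv:2612.49174.
\bibitem{JN} A.~Juditsky, A.~Nemirovski. Hypothesis testing via affine detectors.
\emph{Electron. J. Stat.} 10:2204--2242, 2016.
\bibitem{Kas} B.~S.~Kashin. Diameters of some finite-dimensional sets and classes of smooth functions.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41:334--351, 1977.
\bibitem{KC} E.~M.~Khribch, B.-E.~Ch\'erief-Abdellatif. Convex-order comparison under Bernstein moment bounds:
sharp constants and dimensional obstructions. arXiv:2609.02398.
\bibitem{LT} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces.} Springer, 1991.
\bibitem{Liu} J.~Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
\bibitem{PZ} R.~Pathak, N.~Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections,
and the distribution of intrinsic volumes. arXiv:2603.02714.
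\bibitem{RV} M.~Rudelson, R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration.
\emph{Electron. Commun. Probab.} 18(82):1--9, 2013.
\bibitem{RZ} D.~Russo, J.~Zou. Controlling bias in adaptive data analysis using information theory.
\emph{Proc. AISTATS}, 2016.
\bibitem{ST} A.~Song, M.~Talagrand. A very short proof of the subgaussian convex-order comparison theorem.
arXiv:2610.07876.
\bibitem{Tal} M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159:99--149, 1987.
\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
\bibitem{Zad} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem.
arXiv:2605.30321.
\end{thebibliography}
\end{document}
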